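\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bV}{\mathbf{Var}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf A short proof of asymptotic normality for the weighted edge-count two-sample test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted edge-count test compares two samples through a similarity graph on the pooled observations. Its use on large datasets rests on a theorem of Chen, Chen and Su, which says that the statistic is asymptotically normal under the permutation null distribution. The original proof and its later refinement apply Stein's method to independent labels and then condition on the sample sizes. We give an elementary proof that works with the permutation distribution throughout and obtains every limiting moment from one counting bound. It requires only that the squared maximum degree be small relative to the number of edges, which follows from the original conditions. A second counting bound extends the result to a condition on the largest eigenvalue of the graph, which also covers the later refinement.
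\end{abstract}

\section{Introduction}
\label{sec:intro}

Similarity graphs make it possible to compare two samples of high-dimensional or non-Euclidean observations without a parametric model. \cite{fr} built the minimum spanning tree on the pooled observations and counted the edges joining the two samples. \cite{ccs} observed that this count can lose power when the sample sizes differ, and repaired it by weighting the two within-sample counts. Their main theorem states that the resulting \emph{weighted edge-count statistic} has a normal limit under the permutation null distribution.

Their proof first makes the sample labels independent. It applies a bound from Stein's method for locally dependent sums \citep{cs} to linear combinations of the statistic and the size of the first sample, verifies eight growth conditions on the graph, and returns to fixed sample sizes by conditioning. \cite{zc} weakened the assumptions considerably by a finer use of Stein's method, again followed by conditioning. Recently, \cite{athreya} characterized asymptotic normality of the unweighted count for independent labels, with applications to Poissonized samples.

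An older approach to permutation statistics is the method of moments \citep{ww,daniels}. It was applied to edge counts by \cite{bloemena} and to general double-indexed statistics by \cite{pms}. \cite{zc} examined what the latter results give for graph-based tests, and found the conditions more restrictive than their own. For independent labels, \cite{bdm} studied the moments of edge counts by sorting terms according to the multigraph they span.

In this work, we show that the moment calculation for the weighted statistic takes about a page. Sorting terms by their pattern, and using centered scores to control unrepeated indices, are classical devices from this literature. What we add is that the weights remove the linear part of the statistic exactly, that the conditions of \cite{ccs} can be replaced by one bound on the maximum degree, and that a single estimate then disposes of all unwanted patterns. The only limit theorem we quote, apart from Slutsky's, is that convergence of all moments to those of $\mathcal{N}(0,1)$ implies convergence in distribution to $\mathcal{N}(0,1)$ \citep[Section 30]{billingsley}.

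Section \ref{sec:problem} states the theorem to be proved. Section \ref{sec:weighted} rewrites the statistic as a quadratic form. Section \ref{sec:asym} derives the theorem, using the count in Appendix \ref{sec:degreeproof}. Section \ref{sec:relation} gives an extension, not needed for that derivation, which covers the corresponding result of \cite{zc}.

\section{The problem}
\label{sec:problem}

Let the two samples have sizes $m$ and $n$, and put $N=m+n$, $p=m/N$ and $q=n/N$. Let $G$ be a simple undirected graph on the nodes $1,\dots,N$. We write $|G|$ for its number of edges, $|G_i|$ for the degree of node $i$, and $\Delta=\max_i|G_i|$. Under the permutation null distribution, $G$ is fixed and sample 1 is a uniformly chosen set of $m$ nodes. The symbols $\bE$ and $\bV$ always refer to this distribution. With $R_1$ and $R_2$ the numbers of edges inside sample 1 and sample 2, the statistic and its standardized form are
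\[
R_w=qR_1+pR_2,\qquad Z_w=\frac{R_w-\bE(R_w)}{\sqrt{\bV(R_w)}}.
\]
The \emph{usual limiting regime} is $|G|,m,n\to\infty$ with $p\to\lambda\in(0,1)$.

For an edge $e$, let $A_e$ be the set of edges that share a node with $e$, including $e$ itself. Let $B_e\supseteq A_e$ be the set of edges that share a node with some member of $A_e$.

\begin{theorem}[Chen, Chen and Su, 2016, Theorem 5.1]\label{thm:ccs}
Suppose that $|G|\asymp N^\alpha$ for some $1\le\alpha<1.5$, and that
\[
\sum_{e\in G}|A_e||B_e|=o(N^{1.5\alpha}),\qquad \sum_{e\in G}|A_e|^2=o(N^{\alpha+0.5}).
\]
Then $Z_w\toD\mathcal{N}(0,1)$ in the usual limiting regime.
\end{theorem}

Here $\asymp$ means ``of the same order''. \cite{ccs} write $|G|=O(N^\alpha)$ and define $O(\cdot)$ to have this meaning. Below, $N$ is taken large enough, and $C$ denotes a constant that may change from line to line. It depends only on $\lambda$ and on the order of the moment being considered.

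\section{Weighted edge-count statistic as a quadratic form}
\label{sec:weighted}

Give node $i$ the score $Y_i=\sqrt{q/p}$ if it is in sample 1, and $Y_i=-\sqrt{p/q}$ otherwise. The scores are exchangeable, and in the usual limiting regime
\begin{equation}\label{eq:scores}
\sum_{i=1}^N Y_i=0,\qquad \sum_{i=1}^N Y_i^2=N,\qquad |Y_i|\le C.
\end{equation}
The quantity $pq(1+Y_iY_j)$ equals $q$ when $i$ and $j$ are both in sample 1, $p$ when both are in sample 2, and $0$ otherwise. Summing over the edges,
\begin{equation}\label{eq:W}
R_w=pq\left(|G|+\sqrt{|G|}\,W\right),\qquad\text{where } W=\frac{1}{\sqrt{|G|}}\sum_{\{i,j\}\in G}Y_iY_j .
\end{equation}
The next lemma contains all we need to know about the dependence among the labels.

\begin{lemma}\label{lem:scores}
Fix $r\ge1$. In the usual limiting regime:
\begin{enumerate}[(i)]
\item if at least $s$ indices occur exactly once in $M=Y_{i_1}\cdots Y_{i_r}$, then $|\bE(M)|\le CN^{-s/2}$;
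\item $\bE(Y_1^2\cdots Y_r^2)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $s$. For $s\le0$ the bound holds because the scores are bounded. For $s\ge1$, write $M=Y_iM'$ with $i$ an index that occurs once, and let $S$ be the set of indices in $M'$. By exchangeability, $\bE(Y_jM')=\bE(M)$ for every $j\notin S$. Since the scores sum to zero,
\[
(N-|S|)\,\bE(M)=-\sum_{j\in S}\bE(Y_jM').
\]
Each product on the right has $r$ factors, and at least $s-2$ of its indices occur exactly once. Hence $|\bE(M)|\le\frac{r}{N-r}\,CN^{-(s-2)/2}$, as required.

(ii) Expand $N^r=(\sum_iY_i^2)^r$ and take expectations. All $N^r$ terms are bounded. All but at most $CN^{r-1}$ of them have distinct indices, and so have expectation $\bE(Y_1^2\cdots Y_r^2)$. Now divide by $N^r$.
\end{proof}

\section{Asymptotics}
\label{sec:asym}

We prove the normal limit under a single condition on the graph.

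\begin{theorem}\label{thm:degree}
If $\Delta=o(\sqrt{|G|})$, then $Z_w\toD\mathcal{N}(0,1)$ in the usual limiting regime.
\end{theorem}

The proof is given in Appendix \ref{sec:degreeproof}. Each term of $\bE(W^k)$ corresponds to a multigraph with $k$ edges. A tree component can be started at any of $N$ nodes, but it has two leaves, and by Lemma \ref{lem:scores} these cancel the factor $N$. After this cancellation only disjoint double edges matter, and they produce the Gaussian moments.

\begin{proof}[Proof of Theorem \ref{thm:ccs}]
Each of the $\Delta$ edges at a node of maximum degree has $|B_e|\ge|A_e|\ge\Delta$. Therefore
\[
\Delta^3\le\sum_{e\in G}|A_e||B_e|=o(N^{1.5\alpha})=o(|G|^{1.5}),
\]
and Theorem \ref{thm:degree} applies.
\end{proof}

\begin{remark}
Neither the condition on $\sum_e|A_e|^2$ nor the restriction on $\alpha$ was used. For example, Theorem \ref{thm:degree} covers all $d$-regular graphs with $1\le d=o(N)$.
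\end{remark}

\section{Relation to the conditions of Zhu and Chen}
\label{sec:relation}

Graphs built on high-dimensional data may have hubs too large for Theorem \ref{thm:degree}. Let $N_{sq}$ be the number of 4-cycles in $G$. \citet[Theorem 4]{zc} obtained the normal limit when $\sum_i|G_i|^2=o(|G|^{1.5})$ and $N_{sq}=o(|G|^2)$. To reach these graphs, we need to change only the counting bound. Let $\rho$ be the largest eigenvalue of the adjacency matrix of $G$, which is also its operator norm. It satisfies $\sqrt\Delta\le\rho\le\Delta$.

\begin{theorem}\label{thm:spectral}
If $\rho=o(\sqrt{|G|})$, then $Z_w\toD\mathcal{N}(0,1)$ in the usual limiting regime.
\end{theorem}

Eigenvalue conditions of this kind are well known for quadratic forms in independent variables \citep{dejong}. The proof, which rests on the Cauchy--Schwarz inequality, is given in Appendix \ref{sec:spectralproof}.

\begin{corollary}\label{cor:zc}
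If $\sum_i|G_i|^2=o(|G|^2)$ and $N_{sq}=o(|G|^2)$, then $Z_w\toD\mathcal{N}(0,1)$ in the usual limiting regime.
\end{corollary}

Indeed, the fourth powers of the eigenvalues sum to the number of closed walks of length four, so $\rho^4\le 8N_{sq}+2\sum_i|G_i|^2$. The corollary raises the exponent $1.5$ of \cite{zc} to $2$. For a spanning tree, it allows any maximum degree that is $o(N)$.

\begin{remark}
\cite{zc} use the variant $\tilde R_w=\frac{n-1}{N-2}R_1+\frac{m-1}{N-2}R_2$, for which
\[
\tilde R_w-R_w=\frac{n-m}{N(N-2)}\Big(\sum_{i\text{ in sample }1}|G_i|-|G|\Big).
\]
The indicators of membership in sample 1 are negatively correlated, so this difference has variance at most $\sum_i|G_i|^2/(N-2)^2\le 2N|G|/(N-2)^2=o(|G|)$. Our proofs give $\bV(R_w)\sim p^2q^2|G|$. Hence all the limit results above hold for the standardized $\tilde R_w$ as well.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

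Up to location and scale, the weighted edge-count statistic is a quadratic form in exchangeable scores that sum to zero. Its normal limit follows from a short recursion for products of the scores and one count of multigraphs. The argument needs no normal approximation bound, no auxiliary null distribution, no conditioning and no exact variance formula, and it works under weaker conditions than those of \cite{ccs}. It concerns the limit only and does not supply a rate for the approximation of $p$-values.

\appendix

\section{Proof of Theorem \ref{thm:degree}}
\label{sec:degreeproof}

By \eqref{eq:W}, $Z_w=(W-\bE(W))/\sqrt{\bV(W)}$. It suffices to show that every moment of $W$ converges to the corresponding moment of $\mathcal{N}(0,1)$. Then $W\toD\mathcal{N}(0,1)$, $\bE(W)\to0$ and $\bV(W)\to1$, and Slutsky's theorem applies.

Fix $k\ge1$ and write $Y_e=Y_iY_j$ for $e=\{i,j\}$, so that
\begin{equation}\label{eq:expand}
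\bE(W^k)=|G|^{-k/2}\sum_{e_1,\dots,e_k\in G}\bE(Y_{e_1}\cdots Y_{e_k}).
\end{equation}
The edges $e_1,\dots,e_k$, with repetitions kept, form a multigraph on their endpoints. We group the terms by its isomorphism type $H$. The number of types is bounded in terms of $k$. Let $h(H)$ be the number of maps from the nodes of $H$ to those of $G$ that send edges to edges. Every term of type $H$ arises from such a map and an ordering of the edges of $H$, so there are at most $k!\,h(H)$ of these terms.

Suppose that $H$ has $t$ components that are trees (with no cycle and no repeated edge) and $u$ other components. A tree has one more node than edges, and any other component has at most as many nodes as edges. Thus $H$ has at most $k+t$ nodes. To map $H$ into $G$, first place one node of each tree and two adjacent nodes of each other component. At most $k-2u$ nodes remain, and we can place them one at a time, each next to a node already placed. Hence
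\[
h(H)\le N^t\,(2|G|)^u\,\Delta^{k-2u}.
\]
Every tree has at least two leaves, and the index of a leaf occurs exactly once in $Y_{e_1}\cdots Y_{e_k}$. By Lemma \ref{lem:scores}(i), each expectation of type $H$ is at most $CN^{-t}$ in absolute value. The contribution of $H$ to \eqref{eq:expand} is therefore bounded in absolute value by
\begin{equation}\label{eq:key}
C\left(\Delta/\sqrt{|G|}\right)^{k-2u}.
\end{equation}
A component that is not a tree has at least two edges, and it has exactly two only if it is a double edge. So $k>2u$, and \eqref{eq:key} tends to zero, unless $H$ consists of disjoint double edges. In particular, $\bE(W^k)\to0$ for odd $k$.

It remains to count the terms made of $u$ disjoint double edges when $k=2u$. Such a term is specified by a pairing of the $k$ positions, which can be chosen in $1\cdot3\cdots(k-1)$ ways, and by an assignment of node-disjoint edges of $G$ to the $u$ pairs. An edge meets at most $2\Delta$ edges, so the number of assignments lies between $(|G|-2u\Delta)^u$ and $|G|^u$. As $\Delta=o(|G|)$, this number is $(1+o(1))|G|^{k/2}$. Each of these terms equals $\bE(Y_1^2\cdots Y_k^2)$, which tends to $1$ by Lemma \ref{lem:scores}(ii). Hence $\bE(W^k)\to1\cdot3\cdots(k-1)$ for even $k$. These are the moments of $\mathcal{N}(0,1)$. \qed

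\section{Proof of Theorem \ref{thm:spectral}}
\label{sec:spectralproof}

We use a form of the generalized H\"older inequality \citep{finner,friedgut}. Let $f_1,\dots,f_r$ be nonnegative functions, each of some of the variables $x_1,\dots,x_v\in\{1,\dots,N\}$. Let $\|f_l\|$ be the Euclidean norm of $f_l$ as an array in its own variables. If every variable appears in at least two of the functions, then
\begin{equation}\label{eq:cs}
\sum_{x_1,\dots,x_v}\ \prod_{l=1}^r f_l\le\prod_{l=1}^r\|f_l\|.
\end{equation}
To see this, sum over $x_1$ first. Apply the Cauchy--Schwarz inequality to two factors that contain $x_1$, and bound any further such factor by its Euclidean norm in $x_1$. This replaces each factor containing $x_1$ by its norm in $x_1$, which leaves the right side of \eqref{eq:cs} unchanged. Repeat with $x_2,\dots,x_v$.

We keep the notation of Appendix \ref{sec:degreeproof}. Since $\Delta\le\rho^2=o(|G|)$, the count of disjoint double edges is still valid. Let $H$ be any other type, and let $s$ be its number of leaves, that is, nodes of degree one when edges are counted with multiplicity. We claim that
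\begin{equation}\label{eq:claim}
N^{-s/2}\,h(H)\le\rho\,(2|G|)^{(k-1)/2}.
\end{equation}
Given the claim, Lemma \ref{lem:scores}(i) bounds the absolute contribution of $H$ to \eqref{eq:expand} by $C\rho/\sqrt{|G|}\to0$, and the theorem follows.

Suppose first that every component of $H$ is one edge taken at least twice. Then $s=0$. Some edge is taken at least three times, so $H$ has $c\le(k-1)/2$ components. Since $h(H)=(2|G|)^c$ and $\rho\ge1$, \eqref{eq:claim} holds.

Otherwise, $H$ has a leaf or a node with two distinct neighbors. Let $a$ be the adjacency matrix of $G$, and attach a variable to each node of $H$. The left side of \eqref{eq:claim} is a sum of the form \eqref{eq:cs}. It has a factor $a(x,y)$, of norm $\sqrt{2|G|}$, for each edge, and a constant factor $z(y)=N^{-1/2}$, of norm $1$, for each leaf. Every variable appears in at least two factors. By the assumption on $H$, we can find an edge factor $a(x,y)$ and another factor $f$ that contains $y$ but not $x$. We merge them into a single factor $g$ as follows.
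\begin{itemize}
\item If no other factor contains $y$, sum out $y$ and put $g=\sum_y a(x,y)f$. Then $\|g\|\le\rho\|f\|$, because $\rho$ is the operator norm of $a$.
\item If another factor contains $y$, put $g=a(x,y)f$. Then $\|g\|\le\sqrt\Delta\,\|f\|\le\rho\|f\|$, because $\sum_x a(x,y)^2\le\Delta$.
\end{itemize}
In both cases every remaining variable still appears in at least two factors. Applying \eqref{eq:cs}, we obtain the product of the original norms with one $\sqrt{2|G|}$ replaced by $\rho$. This is \eqref{eq:claim}. \qed

\end{document}
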